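\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\EE}{{\mathbf{E}}}
\newcommand{\PP}{{\mathbf{P}}}
\newcommand{\X}{{\mathcal{X}}}
\newcommand{\F}{{\mathcal{F}}}
\newcommand{\T}{{\mathcal{T}}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\TV}{d_{\rm TV}}

\begin{document}

\title{Replica Symmetry on Sparse Random Graphs\\ up to the Ising Spin Glass Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study spin models with independent random interactions and fields on an Erd\H{o}s-R\'enyi graph of fixed average degree $\alpha$. An example is the posterior of the censored block model computed with a wrong noise level. For Ising couplings $K$ with $\alpha\,\EE\tanh^2K<1$, and arbitrary integrable laws of the couplings and fields, we prove that the replica symmetric cavity method is exact: the free energy converges to the largest value of the replica symmetric functional over the distributional fixed points of belief propagation. The constant $1$ cannot be increased. The result holds on every finite alphabet for strictly positive weights with integrable logarithms, with $|K|$ replaced by a quarter of the largest log cross-ratio. Under the same condition, the Gibbs measure has boundedly many states at any fixed resolution, even when an adversary chooses the signs and the fields. We also find the exact detection threshold of the censored block model posterior at every inverse temperature with $\alpha\tanh^2\beta\le1$.
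\end{abstract}

\subsection{Introduction}
In the censored block model \cite{ABBS}, each vertex of $G=(V,E)\in\mathcal G(n,\alpha/n)$ carries a uniform hidden sign $\sigma^*_i$. Each edge reports $J_{ij}=\sigma^*_i\sigma^*_j$, flipped independently with probability $\epsilon\le1/2$. The threshold for finding an assignment correlated with $\sigma^*$ is $\alpha_{\rm detect}=(1-2\epsilon)^{-2}$ \cite{LMX,SLKZ}. The posterior distribution is
\begin{equation}\label{posterior}
\mu(\sigma)=\frac1Z\exp\Big(\beta\sum_{(ij)\in E}J_{ij}\sigma_i\sigma_j\Big)
\end{equation}
with $\tanh\beta=1-2\epsilon$, a relation known as the Nishimori line. An observer who does not know $\epsilon$ has to use some other $\beta$. The change of variables $\sigma_i\to\sigma_i\sigma_i^*$ then turns (\ref{posterior}) into the diluted spin glass of Viana and Bray \cite{VB} with a ferromagnetic bias.

Saade, Lelarge, Krzakala and Zdeborov\'a \cite{SLKZ} pointed out that the detection threshold is where the Nishimori line meets the spin glass transition
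\begin{equation}\label{SG}
\alpha\tanh^2\beta=1 .
\end{equation}
Their Bethe Hessian algorithm, which does not need $\epsilon$, linearizes the Bethe free energy at exactly this temperature. At all higher temperatures, physicists describe (\ref{posterior}) by the replica symmetric cavity method \cite{VB,MP,CKR}, whatever the bias and the external field. This description is hard to justify. The region extends to $\beta$ of order $\alpha^{-1/2}$, whereas worst-case correlation decay stops at order $\alpha^{-1}$. It contains a ferromagnetic phase, where the cavity equation has several solutions. The couplings are frustrated, and the Nishimori identities are not available.

We prove the replica symmetric formula in this whole region. More generally, we prove it for pairwise models on a finite alphabet, with independent strictly positive weights whose logarithms are integrable, under the analogue of $\alpha\tanh^2\beta<1$. We assume no spin symmetry, monotonicity, convexity or uniqueness of the fixed point.

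\subsection{Motivation and Related work}
The closest earlier result is due to Guerra and Toninelli \cite{GT}. They reach the threshold (\ref{SG}) for symmetric couplings and zero field, where the solution is paramagnetic. For general laws, replica symmetry is known when $\alpha\beta$ is small or the graph is subcritical \cite{Tal,BCS}, and in regimes of uniqueness on the tree \cite{DMS}. It is also known for ferromagnets in a nonnegative field \cite{DM}, and on the Nishimori line \cite{CKPZ}.

On random regular graphs, the analogue of (\ref{SG}) has been reached for homogeneous models, such as the zero-field antiferromagnet \cite{CLMS,Shr,BHLLR} and the ferromagnet at fixed magnetization \cite{GPY}. There the free energy equals its annealed value, which is generally false in the presence of disorder.

Other results apply at all temperatures but do not decide whether replica symmetry holds. The works \cite{CPS,CP} derive the predictions of the cavity method from decorrelation or non-reconstruction hypotheses on the Gibbs measure. Interpolation gives upper bounds \cite{FL,PT}, and a recent preprint \cite{OAI} shows that the infimum of the hierarchical bounds is exact. Interpolation requires a positivity condition that a ferromagnetic bias violates. Finally, the Bethe Hessian itself has now been analyzed down to the threshold in the stochastic block model \cite{DMc}. Our subject is the nonlinear model behind it.

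\subsection{Outline and main results}
Section \ref{sec:RS} defines the models and states the replica symmetric formula (Theorem \ref{thm:RS}). Section \ref{sec:Bethe} proves two inequalities for the Bethe free energy. In section \ref{sec:states} we combine them to exclude a glassy structure of the Gibbs measure, uniformly over signs and fields (Theorem \ref{thm:states}). This is the central step. Section \ref{sec:cavity} deduces Theorem \ref{thm:RS}. In section \ref{sec:CBM} we return to (\ref{posterior}), locate its detection threshold for $\alpha\tanh^2\beta\le1$ (Theorem \ref{thm:CBM}), and show that the constant in our condition is optimal.

\section{The replica symmetric solution}\label{sec:RS}

\subsection{Pairwise models}
Let $\X$ be an alphabet of size $q\ge2$, and $\Delta$ the simplex of laws on $\X$. A \emph{model} on $G$ consists of strictly positive functions $\phi_i$ on $\X$ and $\psi_{ij}$ on $\X^2$, with $\psi_{ij}(a,b)=\psi_{ji}(b,a)$. Its Gibbs measure is
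\[
\mu(\sigma)=\frac{W(\sigma)}Z,\qquad W(\sigma)=\prod_{i\in V}\phi_i(\sigma_i)\prod_{(ij)\in E}\psi_{ij}(\sigma_i,\sigma_j).
\]
We call $\log Z$ the free energy, omitting the usual minus sign. The \emph{strength} of an interaction is
\[
\beta(\psi)=\frac14\max_{a,a',b,b'}\log\frac{\psi(a,b)\,\psi(a',b')}{\psi(a,b')\,\psi(a',b)},
\]
so that $\tanh\beta(\psi)$ is Birkhoff's contraction coefficient \cite{Bir}. The Ising interaction $e^{Kab}$ has strength $|K|$. The Potts interaction $e^{K\mathbf 1(a=b)}$ has strength $|K|/2$.

In the \emph{random model}, $G\in\mathcal G(n,\alpha/n)$, and the edge and vertex weights are independent copies of random functions $\psi$ and $\phi$. We assume that the law of $\psi$ is invariant under transposition, and that $\EE\|\log\psi\|_\infty+\EE\|\log\phi\|_\infty<\infty$. Our condition is
\begin{equation}\label{cond}
\varrho:=\alpha\,\EE\tanh^2\beta(\psi)<1 .
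\end{equation}

We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy. The symbols $\nu_i$ and $\nu_T$ denote marginals of a law $\nu$. We write w.h.p.\ for ``with probability tending to $1$''. We use local convergence in its standard form: the vertex average of a uniformly integrable function of the radius-$R$ neighborhood converges in probability to its mean on the $\Poi(\alpha)$ Galton-Watson tree.

\subsection{Belief propagation}
A \emph{star} is a list $\xi=(\phi,\psi_1,\dots,\psi_d)$. Given messages $x_1,\dots,x_d\in\Delta$, define the law
\begin{equation}\label{star}
B(a,b_1,\dots,b_d)=\frac1{Z_{\rm v}}\,\phi(a)\prod_{r=1}^d\psi_r(a,b_r)\,x_r(b_r),
\end{equation}
with marginals $B_0,B_1,\dots,B_d$. The belief propagation (BP) update is the map $(x_1,\dots,x_d)\mapsto B_0$.

In a \emph{random star}, $d\sim\Poi(\alpha)$ and the weights are independent copies of $\phi$ and $\psi$. Let $\pi$ be a law on $\Delta$, and feed a random star with independent messages of law $\pi$. We denote by $\T\pi$ the law of $B_0$. The replica symmetric functional is
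\[
\F(\pi)=\EE\log Z_{\rm v}-\frac\alpha2\,\EE\log Z_{\rm e},\qquad Z_{\rm e}=\sum_{a,b}x(a)\psi(a,b)x'(b),
\]
where $x,x'\sim\pi$ and $\psi$ are independent. Both $\T$ and $\F$ are weakly continuous, by dominated convergence. On the graph, BP reads as follows.

\smallskip
\textbf{Algorithm 1} (given a law $\pi$ and a number of rounds)
\begin{enumerate}
\item Draw $x_i^0\sim\pi$ independently for $i\in V$, and set $x^0_{i\to j}=x^0_i$.
\item Let $x^{t+1}_{i\to j}$ be the BP update at $i$ of the messages $x^t_{k\to i}$, $k\in\partial i\setminus j$.
\item Let $x_i^{t+1}$ be the BP update at $i$ of all the messages $x^t_{k\to i}$, $k\in\partial i$.
\end{enumerate}

\subsection{The formula}
To select a state of the Gibbs measure, we reveal a few spins. Given $L$, let $S$ be a list of $\ell$ independent uniform vertices, with $\ell$ uniform in $\{0,\dots,L-1\}$. Draw $\sigma\sim\mu$ and put $s=(S,\sigma_S)$. Let $\mu^s$ be the conditional law of $\sigma$ given $s$, and let $\Pi$ be the empirical law of its marginals $(\mu^s_i)_{i\in V}$.

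\begin{theorem}\label{thm:RS}
Consider a random model satisfying (\ref{cond}).
\begin{enumerate}
\item[(i)] As $n\to\infty$,
\begin{equation}\label{formula}
\frac1n\log Z\longrightarrow\max_{\pi:\,\T\pi=\pi}\F(\pi)\qquad\text{in }L^1 .
\end{equation}
\item[(ii)] As $n\to\infty$ and then $L\to\infty$, the L\'evy-Prokhorov distance from $\Pi$ to the set of maximizers in (\ref{formula}) tends to $0$ in probability.
\item[(iii)] If the maximizer is unique, Algorithm 1 started from it computes the Gibbs marginals:
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\frac1n\sum_i\EE\,\TV(x_i^t,\mu_i)=0 .
\]
\end{enumerate}
\end{theorem}

\section{Properties of the Bethe free energy}\label{sec:Bethe}
As in \cite{WT}, we view the Bethe free energy as a function of the vertex marginals $m\in\Delta^V$:
\[
\Phi(m)=\sum_i\big[H(m_i)+\EE_{m_i}\log\phi_i\big]+\sum_{(ij)\in E}g_{\psi_{ij}}(m_i,m_j),\qquad
g_\psi(x,x')=\max_{P}\big[\EE_P\log\psi-I(P)\big].
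\]
Here $P$ ranges over couplings of $x$ and $x'$, and $I(P)$ is the mutual information of the two coordinates. The function $g_\psi$ is continuous, and $|g_\psi|\le\|\log\psi\|_\infty$.

A law on $\X^2$ is \emph{of type $\psi$} if it has the form $u(a)\psi(a,b)w(b)$ with $u,w\ge0$. By Lagrange multipliers and strict concavity, the maximizer in $g_\psi$ is the unique coupling of type $\psi$.

For a subtree $T$ of $G$, let $\lambda_T^m$ be the Markov chain on $T$ whose edge laws are these maximizers. Let $W_T$ and $\Phi_T$ be the parts of $W$ and $\Phi$ coming from the vertices and edges of $T$. On its support, $\log\lambda^m_T$ equals $\log W_T$ plus a sum of one-spin functions. Hence every law $\nu_T$ with vertex marginals $m$ satisfies
\begin{equation}\label{tree}
H(\nu_T)+\EE_{\nu_T}\log W_T=\Phi_T(m)-D(\nu_T\|\lambda_T^m).
\end{equation}

In this section and the next, an adversary chooses the weights. The edges of $G\in\mathcal G(n,\alpha/n)$ carry i.i.d.\ integrable marks $\beta_e\ge0$. We put $\theta_e=\tanh\beta_e$ and $\varrho=\alpha\EE\theta_e^2$. A model is \emph{admissible} if $\beta(\psi_e)\le\beta_e$ for all $e$. Its vertex weights are arbitrary.

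\subsection{One edge}
Parts (a) and (b) below are classical contraction properties \cite{Bir,AG}.

\begin{lemma}\label{lem:edge}
Let $\beta(\psi)\le\beta$ and $\theta=\tanh\beta$, and let $(X,X')$ have a law of type $\psi$.
\begin{enumerate}
\item[(a)] The laws of $X'$ given two values of $X$ are within total variation $\theta$. The maximal correlation of $X$ and $X'$ is at most $\theta$.
\item[(b)] If $Y-X-X'$ is a Markov chain, then $I(Y;X')\le\theta^2I(Y;X)$.
\item[(c)] For each $x'$, the function $x\mapsto g_\psi(x,x')-\sinh^2\!\beta\;H(x)$ is convex.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) The likelihood ratio of the two laws lies in an interval $[c,C]\ni1$ with $C/c\le e^{4\beta}$. If the laws differ, their distance is at most
\[
\frac{(C-1)(1-c)}{C-c}\le\frac{\sqrt C-\sqrt c}{\sqrt C+\sqrt c}\le\theta .
\]
So both conditional expectation operators contract oscillations by $\theta$. On centered functions, the eigenvalues of their composition are therefore at most $\theta^2$. The largest one is the squared maximal correlation.

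(b) Let $M$ be the channel from $X$ to $X'$. Every input law $x$ gives a joint law of type $\psi$. The second derivative of $H(xM)-\theta^2H(x)$ in a direction $xf$, with $\EE_xf=0$, is $\theta^2\EE f^2-\EE(\EE[f|X']^2)$. This is nonnegative by (a). Now apply Jensen's inequality to the law of $X$ given $Y$.

(c) By continuity, we may assume that $x$ and $x'$ have full support. We have $g_\psi=-H(x)-H(x')-\Lambda^*(x,x')$, where $\Lambda^*$ is the Legendre transform of $\Lambda(u,w)=\log\sum_{a,b}\psi(a,b)e^{u(a)+w(b)}$. Under the optimal coupling, the second derivative of $\Lambda^*$ in the direction $(xf,0)$ is
\[
\sup_{u,w}\big[2\,\EE f(X)u(X)-\mathrm{Var}(u(X)+w(X'))\big]\le\frac{\EE f^2}{1-\theta^2},
\]
because (a) gives $\mathrm{Var}(u+w)\ge(1-\theta^2)\mathrm{Var}\,u$. The second derivative of $-H(x)$ is $\EE f^2$, and $\theta^2/(1-\theta^2)=\sinh^2\beta$.
\end{IEEEproof}

\subsection{A lower bound on the partition function}
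We turn any $m$ into a true distribution by fixing one spin at a time. This is close in spirit to the random-order entropy formulas of \cite{AP}.

\begin{lemma}\label{lem:lower}
Suppose $\varrho\le1$. There is a function $\mathcal E_n\ge0$ of the marked graph, with $\EE\,\mathcal E_n=o(n)$, such that $\log Z\ge\Phi(m)-\mathcal E_n$ for every admissible model and every $m$.
\end{lemma}

\begin{IEEEproof}
Assume first that the marks are bounded and $\varrho<1$. Fix $R$. Put $R_i=R$ if the ball of radius $R$ around $i$ induces a tree, and $R_i=0$ otherwise.

Consider a vertex $i$, and let $T$ be its ball of radius $R_i$. Draw $a\sim m_i$. Define $m^a$ by the marginals of $\lambda_T^m(\cdot\,|\sigma_i=a)$ on $T$, and by $m^a=m$ outside $T$. Then $\EE_a m^a=m$. Applying (\ref{tree}) to $\lambda^m_T$ and to its conditional laws gives
\[
H(m_i)+\EE_a\Phi_T(m^a)\ge\Phi_T(m).
\]
The only other terms of $\Phi$ that change belong to edges $e=(jk)$ with $j\in T$ and $k\notin T$. By Lemma \ref{lem:edge}(c), the mean of such a term decreases by at most $\sinh^2\!\beta_e\,I(\sigma_i;\sigma_j)$, the information being taken under $\lambda_T^m$. Lemma \ref{lem:edge}(b) bounds this information along the path from $i$ to $j$. Hence
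\[
H(m_i)+\EE_a\Phi(m^a)\ge\Phi(m)-\kappa_i,\qquad
\kappa_i=\log q\sum\theta_{e_1}^2\cdots\theta_{e_{R_i}}^2\sinh^2\beta_{e_{R_i+1}},
\]
where the sum is over self-avoiding paths of length $R_i+1$ from $i$.

Apply this step for $i=1,\dots,n$, each time to the current vector of marginals. Point masses remain point masses, so we end with a random configuration $\sigma$. Let $\nu$ be its law. The expected entropies of the $n$ draws add up to $H(\nu)$, and the final value of $\Phi$ is $\log W(\sigma)$. Therefore
\[
\log Z\ge H(\nu)+\EE_\nu\log W\ge\Phi(m)-\sum_i\kappa_i .
\]
Finally, $\EE\sum_i\kappa_i\le Cn\varrho^R+o(n)$, with $C$ independent of $R$. We let $R$ grow slowly with $n$.

In general, write $\psi_e(a,b)=u(a)w(b)\hat\psi_e(a,b)$, where $\hat\psi_e$ is the cross-ratio relative to a fixed pair of letters. Then $|\log\hat\psi_e|\le4\beta_e$. Put $\beta'_e=\min\{(1-\eta)\beta_e,1/\eta\}$, and raise $\hat\psi_e$ to the power $\beta'_e/\beta_e$ when $\beta_e>0$. This changes each of $\log Z$ and $\Phi$ by at most $4\sum_e(\beta_e-\beta'_e)$. The first case applies to the marks $\beta'_e$, and we let $\eta\to0$ slowly.
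\end{IEEEproof}

\subsection{An upper bound with a remainder}
The next bound comes from counting colorings of a random graph, as in the entropy inequalities of \cite{Bow,BS}. We apply the count to many replicas at once, an idea used for mean-field models in \cite{Sub}. What we will need is the remainder term.

Color each edge red with probability $p$, and blue otherwise. We fix $p\le1/2$ so small that the red graph is subcritical and $\EE q^{2|C|}$ stays bounded, where $C$ is the red component of a given vertex. For a subtree $T$ of $G$, let $w_T$ be the probability, given $G$, that $T$ is a red component. For a law $\nu$ on $\X^V$, put
\[
\gamma(\nu)=\frac1{n^2}\sum_{i,j}\TV(\nu_{ij},\nu_i\otimes\nu_j).
\]

\begin{lemma}\label{lem:upper}
For every $\eta>0$ there is a constant $A$ such that the following holds w.h.p. For every model on $G$ and every law $\nu$, with vertex marginals $m$,
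\[
H(\nu)+\EE_\nu\log W+\sum_Tw_T\,D(\nu_T\|\lambda_T^m)\le\Phi(m)+n\big(\eta+A\sqrt{\gamma(\nu)}\big).
\]
\end{lemma}

\begin{IEEEproof}
We work on the event $|E|\le\alpha n$, which holds w.h.p. Fix an integer $k$, and let $M$ be the number of blue edges. View $\omega=(\sigma^1,\dots,\sigma^k)$ as a labeling of $V$ by $\X^k$. Let $u_\omega$ be the empirical law of the labels. Let $\rho_\omega$ be the empirical law of the label pairs on blue edges, taken in both orientations.

For a red component $C$, define a law $Q_C$ on $(\X^C)^k$ as follows: choose the empirical law of the $k$ entries uniformly, then choose a uniform sequence with that empirical law. Let $Q=\bigotimes_CQ_C$ and
\[
\Xi=\sum_\omega Q(\omega)\exp\big(M\,D(\rho_\omega\|u_\omega\otimes u_\omega)\big).
\]
Condition on the red graph and on $M$. The blue edges, ordered and oriented at random, have density at most $(1-(1+2\alpha)/n)^{-\alpha n}=O(1)$ with respect to $M$ independent uniform pairs. Symmetrizing $\rho_\omega$ only lowers the divergence. By the method of types, each exponential therefore has mean $O((M+1)^{q^{2k}})$. By the inequalities of Markov and Jensen, w.h.p.\ the average of $\log\Xi$ over the coloring is $O(\log n)$. This event does not depend on $\nu$.

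Now draw $\omega\sim\nu^{\otimes k}$. The Gibbs variational principle gives
\begin{equation}\label{gibbs}
kH(\nu)\le-\EE\log Q(\omega)-M\,\EE D(\rho_\omega\|u_\omega\otimes u_\omega)+\log\Xi .
\end{equation}
Counting types and using the concavity of entropy, we get
\[
-\EE\log Q(\omega)\le\sum_C\big[kH(\nu_C)+q^{|C|}\log(k+1)\big].
\]

For the second term of (\ref{gibbs}), put $\bar u=\EE u_\omega$, $\bar\rho=\EE\rho_\omega$ and $\gamma=\gamma(\nu)$. Entrywise,
\[
\EE[u_\omega\otimes u_\omega]\le\bar u\otimes\bar u+k\gamma\le(\bar u+\sqrt{k\gamma})\otimes(\bar u+\sqrt{k\gamma}).
\]
Each factor on the right has mass $1+q^k\sqrt{k\gamma}$. Joint convexity of $D$ then gives
\[
\EE D(\rho_\omega\|u_\omega\otimes u_\omega)\ge I(\bar\rho)-2q^k\sqrt{k\gamma}.
\]
The law $\bar\rho$ is that of $(\omega_i,\omega_j)$ for a uniform oriented blue edge $e=(ij)$. The empirical law of the $k$ pairs is a sufficient statistic for $e$, so $I(e;\omega_i,\omega_j)\le q^2\log(k+1)$. Hence
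\[
I(\bar\rho)\ge I(\omega_i;\omega_j\,|\,e)-I(e;\omega_i,\omega_j)\ge\frac kM\sum_{e\text{ blue}}I(\nu_e)-q^2\log(k+1).
\]
Inserting these bounds in (\ref{gibbs}) yields
\[
H(\nu)\le\sum_CH(\nu_C)-\sum_{e\text{ blue}}I(\nu_e)+\frac{\log(k+1)}k\Big(\sum_Cq^{|C|}+q^2M\Big)+2Mq^k\sqrt\gamma+\frac{\log\Xi}k .
\]

Add $\EE_\nu\log W$ to both sides. For a tree component we use (\ref{tree}). For a blue edge we use the definition of $g$. For any other component, $H(\nu_C)+\EE_\nu\log W_C\le\Phi_C(m)+|E(C)|\log q$. Now average over the coloring. W.h.p., the average number of edges in red components with a cycle is $o(n)$. By truncation and local convergence, the average of $\sum_Cq^{|C|}$ is w.h.p.\ at most a constant times $n$. It remains to choose $k$ large.
\end{IEEEproof}

\section{States of the Gibbs measure}\label{sec:states}
Let $Y$ be any random variable, and let $\sigma$ have law $\nu_Y$ given $Y$. As before, $s=(S,\sigma_S)$ reveals fewer than $L$ random spins. We write $\partial_Ri$ for the set of vertices at distance $R$ from $i$.

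\begin{theorem}\label{thm:states}
Suppose $\varrho<1$. For every $\eta>0$ there are $\delta>0$, $R$ and $L_0$ such that, for each fixed $L\ge L_0$, the following holds w.h.p. For every admissible model, and every $(Y,\sigma)$ with $\EE D(\nu_Y\|\mu)\le\delta n$,
\[
\frac1n\sum_iI\big(\sigma_i\,;\,Y,\sigma_{\partial_Ri}\,\big|\,s\big)\le\eta .
\]
\end{theorem}

Take for instance $\sigma\sim\mu$. Once a bounded number of spins is known, a further $\delta n$ nats of information say almost nothing about a typical spin. Neither do the distant spins, which excludes the point-to-set correlations of a clustered phase. The following consequence excludes the unbounded families of distinct states that characterize replica symmetry breaking.

\begin{corollary}\label{cor:finite}
Suppose $\varrho<1$. For every $\eta>0$ there are $\delta>0$ and $N$ such that the following holds w.h.p., for every admissible model. Any family of laws with $D(\nu\|\mu)\le\delta n$, in which distinct members satisfy $\frac1n\sum_i\TV(\nu_i,\nu'_i)>\eta$, has at most $N$ members.
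\end{corollary}

The corollary applies in particular to the laws $\mu(\cdot\,|\mathcal A)$ with $\mu(\mathcal A)\ge e^{-\delta n}$.

We write $\nu^s$ for the law of $\sigma$ given $s$, and $\nu_Y^s$ for its law given $(Y,s)$. We use the pinning lemma of \cite{Mon,RT}: for independent uniform vertices $j_1,\dots,j_d$,
\begin{equation}\label{pin}
\EE\,D\Big((\nu_Y^s)_{j_1\dots j_d}\,\Big\|\,\bigotimes_r(\nu_Y^s)_{j_r}\Big)\le\binom d2\frac{\log q}L .
\end{equation}
To see this, let $h_\ell$ be the entropy of a uniformly chosen spin given $Y$ and $\ell$ others. This sequence is nonincreasing and lies in $[0,\log q]$. The left side is the average over $\ell<L$ of $\sum_{r<d}(h_\ell-h_{\ell+r})$, which telescopes. Taking $Y$ constant and using Pinsker's inequality, we also get
\begin{equation}\label{pin2}
\EE\sqrt{\gamma(\nu^s)}\le(\log q/L)^{1/4}.
\end{equation}

\begin{IEEEproof}[Proof of Theorem \ref{thm:states}]
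For large $n$,
\begin{equation}\label{near}
\EE D(\nu^s\|\mu)\le\EE D(\nu_Y^s\|\mu)\le\delta n+L\log q\le2\delta n .
\end{equation}

\emph{Step 1: $\nu^s$ is locally a Markov chain.} Let $m$ be the marginals of $\nu^s$. By Lemma \ref{lem:lower},
\[
\Phi(m)-H(\nu^s)-\EE_{\nu^s}\log W\le D(\nu^s\|\mu)+\mathcal E_n .
\]
W.h.p.\ $\mathcal E_n\le\delta n$. Lemma \ref{lem:upper} with a parameter $\eta_2$, together with (\ref{pin2}) and (\ref{near}), then gives
\begin{equation}\label{markov}
\frac1n\,\EE\sum_Tw_TD(\nu^s_T\|\lambda_T^m)\le\zeta:=3\delta+\eta_2+A(\log q/L)^{1/4}.
\end{equation}

\emph{Step 2: $Y$ acts on a tree through its boundary.} Let $T^\circ$ be the set of vertices of $T$ all of whose edges in $G$ belong to $T$. Fix a coloring, and condition on the spins outside the sets $T^\circ$ of the red tree components. Under $\mu$, the blocks $\sigma_{T^\circ}$ are then independent, and the law of each depends only on $\sigma_{T\setminus T^\circ}$. Relative entropy with respect to a product law is superadditive. With the chain rule and convexity, this gives, for any law $\nu$,
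\[
D(\nu\|\mu)\ge\sum_{T}\EE_\nu\,D\big(\nu(\sigma_{T^\circ}|\sigma_{T\setminus T^\circ})\,\big\|\,\mu(\sigma_{T^\circ}|\sigma_{T\setminus T^\circ})\big),
\]
where the sum is over those components. Apply this to $\nu_Y^s$ and average. The second argument of each divergence does not depend on $Y$, so each averaged term dominates a conditional mutual information. By (\ref{near}),
\begin{equation}\label{dlr}
\frac1n\sum_Tw_T\,I(Y;\sigma_{T^\circ}\,|\,\sigma_{T\setminus T^\circ},s)\le2\delta .
\end{equation}

\emph{Step 3: the Markov chain forgets its boundary.} Fix $\eta_1>0$ with $(2\log q+1)\eta_1\le\eta/2$. Call $i$ \emph{good} if its ball $T$ of radius $R\ge1$ induces a tree, at most $t$ edges touch $T$, and
\[
\sum_{j\in\partial_Ri}\ \prod_{e\in\mathrm{path}(i,j)}\theta_e^2\le\eta_1 .
\]
On the Galton-Watson tree this sum has mean $\varrho^R$. We can therefore choose $R$, and then $t$, so that w.h.p.\ at most $\eta_1n$ vertices are not good.

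Let $i$ be good, and consider $\lambda_T^m$ rooted at $i$. Let $\Sigma_j$ denote the spins of $\partial_Ri$ that descend from $j$. We argue as in \cite{EKPS}. For $j\notin\partial_Ri$, conditional independence and Lemma \ref{lem:edge}(b) give
\[
I(\sigma_j;\Sigma_j)\le\sum_{k\text{ child of }j}I(\sigma_j;\Sigma_k)\le\sum_{k\text{ child of }j}\theta_{jk}^2\,I(\sigma_k;\Sigma_k).
\]
So $I(\sigma_i;\sigma_{\partial_Ri})\le\eta_1\log q$ under $\lambda_T^m$. Mutual information is bounded and uniformly continuous on the laws of at most $t+1$ spins. By Pinsker's inequality, there is thus $C=C(q,t,\eta_1)$ such that, under the actual law of $\sigma$,
\[
I(\sigma_i;\sigma_{\partial_Ri}|s)\le\eta_1\log q+\eta_1+C\,\EE D(\nu_T^s\|\lambda_T^m).
\]
Moreover, $i\in T^\circ$ and $T\setminus T^\circ\subset\partial_Ri\subset T$. The chain rule gives
\[
I(\sigma_i;Y\,|\,\sigma_{\partial_Ri},s)\le I(Y;\sigma_{T^\circ}\,|\,\sigma_{T\setminus T^\circ},s).
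\]
The ball of a good vertex has $w_T\ge p^t$, and is the ball of at most $t+1$ vertices. Summing over $i$ and using (\ref{markov}) and (\ref{dlr}), we obtain
\[
\frac1n\sum_iI(\sigma_i;Y,\sigma_{\partial_Ri}|s)\le\frac\eta2+(t+1)p^{-t}(C\zeta+2\delta).
\]
We choose $\eta_2$ small, which fixes $A$. We then choose $\delta$ small and $L_0$ large.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:finite}]
Let $Y$ be uniform on a finite such family, and apply the theorem with $\eta^2/32$. Fix a list $S$ for which the bound holds. By Pinsker's inequality and convexity, the marginals of $\nu_Y$ are on average within $\eta/8$ of those of $\sum_s\nu_Y(s)\nu^s$. For at least half of the members, the distance is at most $\eta/4$. Two such members give laws of $\sigma_S$ at total variation more than $\eta/2$. A simplex of dimension at most $q^{L_0}$ contains only boundedly many points with this separation.
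\end{IEEEproof}

\section{From the Gibbs measure to the cavity equation}\label{sec:cavity}
We now prove Theorem \ref{thm:RS}, using the marks $\beta_e=\beta(\psi_e)$. Both $|\log Z|$ and $|\Phi|$ are at most
\[
n\log q+\sum_i\|\log\phi_i\|_\infty+\sum_e\|\log\psi_e\|_\infty .
\]
After division by $n$ this is uniformly integrable, so events of vanishing probability can be ignored. Truncating the weights and applying the Efron-Stein inequality shows that $\EE|\log Z-\EE\log Z|=o(n)$. For (i), it is thus enough to find the limit of $n^{-1}\EE\log Z$.

\subsection{The value of a fixed point}
The function $\Phi$ is a sum over vertices of terms
\[
f(\xi;m_0,\dots,m_d)=H(m_0)+\EE_{m_0}\log\phi+\frac12\sum_rg_{\psi_r}(m_0,m_r),
\]
where $\xi$ is the star of the vertex. We claim that, for a random star fed with messages of law $\pi$,
\begin{equation}\label{value}
\T\pi=\pi\quad\Longrightarrow\quad\EE f(\xi;B_0,\dots,B_d)=\F(\pi).
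\end{equation}
Let $y_r$ be the BP update computed without the $r$-th edge. The pair $(a,b_r)$ has law $y_r\psi_rx_r/Z_{{\rm e},r}$, which is of type $\psi_r$. Taking logarithms in this law and in (\ref{star}) gives
\begin{align*}
g_{\psi_r}(B_0,B_r)&=\log Z_{{\rm e},r}+D(B_0\|y_r)+D(B_r\|x_r),\\
\log Z_{\rm v}&=H(B_0)+\EE_{B_0}\log\phi+\sum_r\big[g_{\psi_r}(B_0,B_r)-D(B_r\|x_r)\big].
\end{align*}
Hence $\log Z_{\rm v}-f=\frac12\sum_r[\log Z_{{\rm e},r}+D(B_0\|y_r)-D(B_r\|x_r)]$. Since $d$ is Poisson, the mean of this sum is $\alpha$ times the mean of one term, with $y_r\sim\T\pi=\pi$ independent of $(\psi_r,x_r)$. The two divergences are at most $2\|\log\psi_r\|_\infty$, and they have the same mean by symmetry. This proves (\ref{value}).

\subsection{Every fixed point is a lower bound}
Let $\T\pi=\pi$. Run BP for $t$ generations on the Galton-Watson tree, twice, from two independent boundary conditions that are i.i.d.\ of law $\pi$. Call the outputs $x$ and $x'$.

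Fix a boundary vertex $j$. The output is a mixture of the laws of the root given $\sigma_j$, and these laws do not depend on the message at $j$. By Lemma \ref{lem:edge}(a), changing that message moves the output by at most $\prod\theta_e$ in total variation, the product being over the path to $j$. The Efron-Stein inequality, applied conditionally on the weighted tree, gives
\begin{equation}\label{endo}
\EE\,(x(a)-x'(a))^2\le\varrho^t\qquad(a\in\X).
\end{equation}
In the language of \cite{AB}, every fixed point is endogenous.

Now run Algorithm 1 from $\pi$ and put $m_i=x_i^{t+1}$. In the local limit, the messages $x^t_{j\to i}$ entering $i$ are independent of law $\pi$, and $m_i=B_0$. For a neighbor $j$, the corresponding $B_r$ is the second marginal of the law proportional to $x^{t+1}_{i\to j}\psi_{ij}x^t_{j\to i}$. Exchanging $t$ and $t+1$ in this expression gives $m_j$. Since $\T\pi=\pi$, the pair $(x^t_{i\to j},x^{t+1}_{i\to j})$ is distributed as $(x,x')$. So $m_j-B_r\to0$ in probability as $t\to\infty$.

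By (\ref{value}) and dominated convergence, $\lim_t\lim_nn^{-1}\EE\Phi(m)=\F(\pi)$. Lemma \ref{lem:lower} now yields
\begin{equation}\label{liminf}
\liminf_n\frac1n\EE\log Z\ge\F(\pi)\qquad\text{for every fixed point }\pi .
\end{equation}

\subsection{Every state is a fixed point}
In this subsection, $o(1)$ and ``close'' refer to the limit $n\to\infty$ followed by $L\to\infty$, in probability where appropriate. Fix a vertex $v$, with star $\xi_v$ and neighbors $j_1,\dots,j_d$. We have $H(\mu)\le L\log q+\EE_sH(\mu^s)$. Lemma \ref{lem:upper}, the bound (\ref{pin2}) and the symmetry of the vertices give
\begin{equation}\label{limsup}
\frac1n\EE\log Z\le\EE f(\xi_v;\mu^s_v,\mu^s_{j_1},\dots,\mu^s_{j_d})+o(1).
\end{equation}
The danger in the cavity method is that the star of $v$ influences which state is selected. We avoid it by removing many more vertices than we reveal spins.

\begin{lemma}\label{lem:cavity}
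Under (\ref{cond}), the list $(\Pi,\xi_v,\mu_v^s,\mu^s_{j_1},\dots,\mu^s_{j_d})$ can be coupled to be close to $(\Pi',\xi,B_0,\dots,B_d)$, with $\xi=\xi_v$ with probability $1-o(1)$. Here $\Pi'$ is a random law on $\Delta$, $\xi$ is an independent random star, and, given both, the messages are i.i.d.\ of law $\Pi'$.
\end{lemma}

\begin{IEEEproof}
Let $U\ni v$ be a fixed set of $L^2$ vertices. Let $G_0$ be the weighted graph on $V_0=V\setminus U$, with Gibbs measure $\mu^0$. Up to an error in total variation that vanishes as $n\to\infty$, we may assume the following.
\begin{itemize}
\item The list $S$ is drawn from $V_0$, and $G_0$ is a random model on $|V_0|$ vertices.
\item There are no edges inside $U$.
\item Each $w\in U$ has independent data $Y_w$: a random star, and independent uniform neighbors in $V_0$.
\end{itemize}

Put $Y=(Y_w)_{w\ne v}$. Let $\nu_Y$ be the marginal on $V_0$ of the Gibbs measure without $v$. Then $D(\nu_Y\|\mu^0)$ is at most twice the sum of $\|\log\psi_e\|_\infty$ over the edges at $U$. Its mean is $O(L^2)$, so Theorem \ref{thm:states} applies on $G_0$.

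Let $\PP'$ be the law under which $\sigma\sim\nu_Y$ and $Y_v$ is independent of everything else. Define
\[
c_j=\PP'(\sigma_j=\cdot\,|\,G_0,s),
\]
and let $\Pi'$ be the empirical law of $(c_j)_{j\in V_0}$. Let $j_0$ be one more uniform vertex. For fixed $d$, the $\PP'$-mean of
\[
D\Big((\nu_Y^s)_{j_0\dots j_d}\,\Big\|\,\bigotimes_{r=0}^dc_{j_r}\Big)
\]
is the left side of (\ref{pin}) for $d+1$ vertices, plus $d+1$ times the average of $I(\sigma_j;Y|G_0,s)$. It is $o(1)$ by (\ref{pin}) and Theorem \ref{thm:states}. Since $d$ is tight, $(\nu_Y^s)_{j_0\dots j_d}$ is close to $\bigotimes_rc_{j_r}$ under $\PP'$.

Restoring $v$ multiplies the weight of $\sigma$ by $F(\sigma)=\sum_a\phi(a)\prod_r\psi_r(a,\sigma_{j_r})$. We have $\max F/\min F\le e^{2\Gamma}$, where $\Gamma=\sum_r\|\log\psi_r\|_\infty$. So the true law $\PP$ has density at most $e^{2\Gamma}$ with respect to $\PP'$. The variable $\Gamma$ has the same fixed law under both measures. The closeness therefore holds under $\PP$ as well.

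Next, the law of $(\sigma_v,\sigma_{V_0})$ under $\mu^s$ is proportional to $\nu_Y^s(\sigma)\phi(\sigma_v)\prod_r\psi_r(\sigma_v,\sigma_{j_r})$. This reweighting multiplies total variation distances by at most $2e^{2\Gamma}$. Hence the marginal of $\mu^s$ on $(v,j_1,\dots,j_d,j_0)$ is close to $B\otimes c_{j_0}$, where $B$ is computed from $\xi_v$ and $c_{j_1},\dots,c_{j_d}$. The last coordinate shows that $\Pi$ is close to $\Pi'$.

It remains to decouple $Y_v$ from $c$. Under $\PP$, the $Y_w$ are independent of each other and of $(G_0,S)$, and they play symmetric roles. Thus
\[
L^2\,I(Y_v;G_0,s)=\sum_{w\in U}I(Y_w;\sigma_S|G_0,S)\le H(\sigma_S|G_0,S)\le L\log q .
\]
By Pinsker's inequality, $Y_v$ is independent of $(G_0,s)$ up to total variation $o(1)$. The vector $c$ is a function of $(G_0,s)$. Up to the same error, $\xi_v$ is therefore an independent random star, and $c_{j_1},\dots,c_{j_d}$ are i.i.d.\ of law $\Pi'$.
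\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:RS}]
Take any sequence with $L\to\infty$ and $n$ growing fast enough relative to $L$. By compactness, pass to a subsequence along which $\Pi$ converges in law to a random $\pi$. By symmetry of the vertices, $\mu_v^s$ has conditional law $\Pi$ given $\Pi$. For continuous functions $h_1$ and $h_2$, Lemma \ref{lem:cavity} then gives
\[
\EE\Big[h_1(\pi)\int h_2\,d\pi\Big]=\lim\EE\big[h_1(\Pi)h_2(\mu_v^s)\big]=\EE\Big[h_1(\pi)\int h_2\,d\T\pi\Big].
\]
So $\T\pi=\pi$ almost surely. The set of fixed points is thus nonempty and compact, and the maximum in (\ref{formula}) exists.

By (\ref{limsup}), Lemma \ref{lem:cavity} and (\ref{value}), we have $\limsup n^{-1}\EE\log Z\le\EE\F(\pi)$ along the subsequence. Together with (\ref{liminf}), this proves (i). It also forces $\pi$ to be a maximizer almost surely, which proves (ii).

For (iii), let $\pi^*$ be the unique maximizer. Include the initial messages $x_i^0$ in $G_0$ and in the $Y_w$, and attach to each vertex the sequence $(x_i^t)_{t\ge0}\in\Delta^{\mathbb N}$. For fixed $t$, w.h.p.\ $x_v^{t+1}$ is the BP update of $x^t_{j_1},\dots,x^t_{j_d}$ computed in $G_0$. The values computed in $G_0$ are functions of $G_0$, so the last step of Lemma \ref{lem:cavity} applies to them jointly with $c$.

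The argument above then applies to the joint empirical law. Consider any limit of the empirical laws of $(\mu_i^s,x_i^t)$, $t\ge0$. At $t=0$ it is $\pi^*\otimes\pi^*$. It passes from $t$ to $t+1$ by updating both coordinates with the same random star. It is therefore the law of the pair in (\ref{endo}). So $n^{-1}\sum_i\EE\,\TV(\mu_i^s,x_i^t)$ vanishes as $n$, $L$ and $t$ tend to infinity in this order. Since $\mu_i=\EE_s\mu_i^s$, convexity gives (iii).
\end{IEEEproof}

\section{Detection in the censored block model}\label{sec:CBM}
We return to (\ref{posterior}). Put $\theta=\tanh\beta$ and $\theta_0=1-2\epsilon$. The \emph{overlap} of $\sigma$ is $|n^{-1}\sum_i\sigma_i\sigma_i^*|$. After the change of variables of the introduction, $\sigma^*\equiv1$ and the $J_{ij}$ are i.i.d.\ with mean $\theta_0$. This is a random model with $\varrho=\alpha\theta^2$. We identify a law on $\{\pm1\}$ with its mean.

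\begin{theorem}\label{thm:CBM}
Let $\alpha>1$ and $0<\theta\le1/\sqrt\alpha$, and draw $\sigma$ from (\ref{posterior}).
\begin{enumerate}
\item[(i)] If $\alpha\theta\theta_0\le1$, the overlap tends to $0$ in probability.
\item[(ii)] If $\alpha\theta\theta_0>1$, the overlap exceeds a positive constant w.h.p.
\item[(iii)] If $\theta<1/\sqrt\alpha$, the distance from the overlap to the set $\{|\int x\,d\pi(x)|:\pi\text{ a maximizer in }(\ref{formula})\}$ tends to $0$ in probability.
\end{enumerate}
\end{theorem}

The choice $\theta=1/\sqrt\alpha$ does not involve $\epsilon$. For this choice, the condition in (ii) is exactly $\alpha>\alpha_{\rm detect}$.

\begin{IEEEproof}
We have $\Phi(0)=n\log2+|E|\log\cosh\beta$. Put
\[
\tilde Z_\theta=e^{-\Phi(0)}Z=2^{-n}\sum_\sigma\prod_{(ij)\in E}(1+\theta J_{ij}\sigma_i\sigma_j).
\]
If $\sigma$ has average spin $z$, the mean of its product is $\prod_{i<j}(1+\alpha\theta\theta_0\sigma_i\sigma_j/n)\le e^{n\alpha\theta\theta_0z^2/2}$. There are at most $2^ne^{-n(z^2/2+z^4/12)}$ such configurations. By Markov's inequality, w.h.p.\ their contribution to $\tilde Z_\theta$ is, for every $z$, at most
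\begin{equation}\label{first}
n^2\exp\big(n\big[(\alpha\theta\theta_0-1)z^2/2-z^4/12\big]\big).
\end{equation}
Lemma \ref{lem:lower} with $m=0$ gives $\tilde Z_\theta\ge e^{-o(n)}$ w.h.p. This proves (i).

For (ii), by (\ref{first}), it is enough to find $c>0$ such that
\begin{equation}\label{gain}
\tilde Z_\theta\ge e^{cn}\quad\text{w.h.p.}
\end{equation}
Expanding $\Phi$ at $0$ produces the Bethe Hessian \cite{SKZ}:
\[
\Phi(m)=\Phi(0)-\frac{\langle m,\mathsf Hm\rangle}{2(1-\theta^2)}+O\big(\|m\|_\infty^3(n+|E|)\big),\qquad
\mathsf H=(1-\theta^2)\mathsf I+\theta^2\mathsf D-\theta J,
\]
where $\mathsf D$ is the degree matrix. We build a negative direction.

Let $p_0=1$, let $p_k=\theta^k(1-(k-1)/R)$ for $1\le k\le R$, and let $p_k=0$ for $k>R$. Set $y^k=0$ for $k>R$, and otherwise
\[
y^k_{i\to j}=p_k-\alpha\theta_0p_{k+1}+\sum_{l\in\partial i\setminus j}J_{il}\,y^{k+1}_{l\to i}.
\]
Define $v_i$ like $y^0_{i\to j}$, but with the sum over all neighbors. On the Galton-Watson tree,
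\[
\EE y^k=p_k,\qquad\EE(y^k)^2=\sum_{l\ge k}\alpha^{l-k}p_l^2,\qquad\EE y^0y^1=\sum_{l\ge0}\alpha^lp_lp_{l+1}.
\]
Along an edge, $v_i=y^0_{i\to j}+J_{ij}y^1_{j\to i}$, and the two directions are independent. Hence $\EE v_i^2=\EE(y^0)^2$, and
\[
\EE\,\mathsf D_{ii}v_i^2=\alpha\big[\EE(y^0)^2+\EE(y^1)^2+2\theta_0\theta\big],\qquad
\EE\,v_i(Jv)_i=\alpha\big[\theta_0(1+\theta^2)+2\,\EE y^0y^1\big].
\]
Collecting terms, and using $\alpha\theta^2\le1$,
\[
\EE\,v_i(\mathsf Hv)_i=(1-\theta^2)(1-\alpha\theta\theta_0)+\sum_{k\ge0}\alpha^{k+1}(p_{k+1}-\theta p_k)^2\le(1-\theta^2)(1-\alpha\theta\theta_0)+\frac1R .
\]
This is negative for large $R$. It stays negative when $v$ is truncated at a large constant. By local convergence, a small multiple $m$ of the truncated vector satisfies $\Phi(m)\ge\Phi(0)+2cn$ w.h.p., for some $c>0$. Lemma \ref{lem:lower} gives (\ref{gain}).

For (iii), the average spin under $\mu^s$ has mean $\int x\,d\Pi(x)$ and variance at most $2\gamma(\mu^s)$. We conclude by (\ref{pin2}) and Theorem \ref{thm:RS}(ii).
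\end{IEEEproof}

We end by checking that the constant in (\ref{cond}) is optimal. The argument is the standard comparison with a planted model, as in \cite{CKPZ,CLMS}.

\begin{corollary}\label{cor:sharp}
Consider Ising couplings $\pm\beta$ with uniform independent signs and no field. If $\alpha\tanh^2\beta>1$, then (\ref{formula}) is false.
\end{corollary}

\begin{IEEEproof}
Let $\theta=\tanh\beta>\theta_1=1/\sqrt\alpha$. Given $G$, the censored block model with $\theta_0=\theta$ has density $\tilde Z_\theta$ with respect to uniform signs. In that model, $\log\tilde Z_{\theta_1}\ge cn$ w.h.p., by (\ref{gain}). Let $\mathcal A$ be the event $\log\tilde Z_{\theta_1}\le cn/2$. By the bounded differences inequality for the edge noise, w.h.p.\ $G$ is such that $\mathcal A$ has conditional probability at most $e^{-c'n}$ in that model.

Under uniform signs, this reads $\EE[\tilde Z_\theta\mathbf 1_{\mathcal A}|G]\le e^{-c'n}$. Also $\EE\tilde Z_{\theta_1}=1$, so $\mathcal A$ holds w.h.p. Hence $\tilde Z_\theta\le e^{-c'n/2}$ w.h.p. The free energy per vertex thus stays below $\log2+\frac\alpha2\log\cosh\beta$ by a positive constant. This number is the value of $\F$ at the paramagnetic fixed point.
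\end{IEEEproof}

\section{Conclusion}
We have shown that the replica symmetric solution is exact for random pairwise models on Erd\H{o}s-R\'enyi graphs, with strictly positive log-integrable weights, whenever $\alpha\EE\tanh^2\beta(\psi)<1$. For Ising spins this covers every bias and every integrable law of the field, down to the zero-field spin glass temperature. The reason is that, after a bounded number of spins is revealed, every law close to the Gibbs measure is locally a Markov chain that forgets its boundary.

The condition is optimal as a uniform statement, but particular models stay replica symmetric beyond it, as on the Nishimori line. We have not shown that the maximizer in (\ref{formula}) is unique up to symmetry. Theorem \ref{thm:CBM} concerns a sample of (\ref{posterior}) and does not give an efficient way to draw one. It also remains to decide whether replica symmetry holds at all temperatures between (\ref{SG}) and the Nishimori line.

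\end{document}
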